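# Metricity of Linear Spherical Sliced Optimal Transport: A Short Proof by Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced optimal transport compares probability measures on a hypersphere through their projections onto great circles. Liu et al. (2024) introduced a linearized version, LSSOT. Their main theorem states that it is a pseudo-metric which separates measures with continuous densities. We give a short, self-contained proof that applies to all Borel probability measures on $\mathbb S^{d-1}$, $d\ge2$. We read the two Gaussian vectors that generate a random great circle as one complex vector. A symmetry of this vector expresses every moment of a measure as an explicit average over its slices, and the Weierstrass approximation theorem finishes the proof.

## 1 Introduction

Directional data are naturally modeled by probability measures on a sphere, and optimal transport compares such measures geometrically. Slicing lowers the cost of the comparison by replacing one spherical problem with many one-dimensional ones. The result can be a metric only if the slices determine the measure.

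Bonet et al. (2023) defined the Spherical Sliced Wasserstein (SSW) discrepancy by projecting onto great circles, and left open whether it separates measures. Díaz Martín et al. (2023) developed Linear Circular Optimal Transport (LCOT), which represents a measure on the circle by a shifted quantile function. Liu et al. (2024) combined the two constructions into Linear Spherical Sliced Optimal Transport (LSSOT).

Three earlier works address the separation question. Quellmalz et al. (2023) settled it on $\mathbb S^2$, in a study built on the singular value decomposition of a semicircle transform. Liu et al. (2024, Theorem 3.3) treated continuous densities in general dimension by a reduction to an injectivity theorem of Groemer (1998). Most recently, Kaetsu et al. (2026, Theorem 4.3) proved that SSW is a metric on all Borel probability measures when $d\ge3$. Since LCOT is a metric, their theorem implies the same for LSSOT. What we contribute is therefore a proof, and not a larger class of measures.

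In this paper, we recover the moments of a measure directly from its slices. For moments of degree one, our formula reduces to a Gaussian identity used in phase-only compressive sensing (Jacques and Feuillen, 2020, Remark 3.2), whose real counterpart appears in one-bit compressed sensing (Plan and Vershynin, 2013). The standard circular symmetry of complex Gaussian vectors carries that identity to every degree.

**Contributions.**

1. We give an explicit formula for each moment of a spherical measure in terms of its great-circle projections.
2. We deduce the theorem of Liu et al. with no density assumption. Beyond basic measure theory, the only tool is the density of polynomials among continuous functions.
3. We obtain the metric property of SSW from the same formula.

## 2 Background

### 2.1 Linear Circular Optimal Transport

We write $\mathcal P(X)$ for the Borel probability measures on $X$. We identify $\mathbb S^1$ with $\mathbb R/\mathbb Z$ and with $[0,1)$ through $t\mapsto(\cos2\pi t,\sin2\pi t)$, and put $|r|_{\mathbb S^1}:=\min_{k\in\mathbb Z}|r-k|$.

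For $\rho\in\mathcal P(\mathbb S^1)$, define
$$
F_\rho(r+k):=\rho([0,r))+k\quad(r\in[0,1),\ k\in\mathbb Z),\qquad F_\rho^{-1}(s):=\inf\{y:F_\rho(y)>s\}.
$$
With $m(\rho):=\int_{[0,1)}t\,d\rho(t)$, set
$$
T_\rho(t):=F_\rho^{-1}\left(t-m(\rho)+\tfrac12\right).
$$
The **LCOT embedding** of $\rho$ is the function $t\mapsto T_\rho(t)-t$. The term $-t$ cancels in differences, so the **LCOT distance** is given by
$$
LCOT_2(\rho_1,\rho_2)^2=\int_0^1|T_{\rho_1}(t)-T_{\rho_2}(t)|_{\mathbb S^1}^2\,dt.
$$

### 2.2 Slicing by Great Circles

Let $d\ge2$ and $V_2(\mathbb R^d):=\{U\in\mathbb R^{d\times2}:U^TU=I_2\}$. The uniform distribution $\sigma$ is the unique probability measure on $V_2(\mathbb R^d)$ invariant under left multiplication by orthogonal matrices. The slice associated with $U$ is
$$
P^U:\mathbb S^{d-1}\to\mathbb S^1,\qquad P^U(x):=\frac{U^Tx}{\|U^Tx\|}.
$$
At the *poles*, where $U^Tx=0$, we set $P^U(x):=(1,0)$. Then $(U,x)\mapsto P^U(x)$ is Borel.

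We generate $\sigma$ in the usual way, as in the algorithms of Bonet et al. and Liu et al. Let $a,b$ be independent $\mathcal N(0,I_d)$ vectors. They are almost surely linearly independent, and we put
$$
\zeta:=a+ib\in\mathbb C^d,\qquad U:=\text{the Gram–Schmidt orthonormalization of }(a,b).\tag{1}
$$
Orthogonal maps preserve the law of $(a,b)$ and commute with Gram–Schmidt, so $U$ has law $\sigma$. The symbol $\mathbb E$ denotes expectation over $(a,b)$. Transposes involve no complex conjugation.

## 3 Method

We recall the definition of LSSOT, state the theorem, and explain the identity behind its proof.

**Definition 3.1** (Liu et al., 2024). The **LSSOT embedding** of $\nu\in\mathcal P(\mathbb S^{d-1})$, written in the angular coordinate $t\in[0,1)$ of the slice, is
$$
\widehat\nu^S(t,U):=T_{P^U_\#\nu}(t),
$$
where $P^U_\#\nu$ is the pushforward of $\nu$. The **LSSOT discrepancy** is given by
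$$
\begin{aligned}
LSSOT_2(\nu_1,\nu_2)^2&:=\int_{V_2(\mathbb R^d)}LCOT_2(P^U_\#\nu_1,P^U_\#\nu_2)^2\,d\sigma(U)\\
&=\int_{V_2(\mathbb R^d)}\int_0^1|\widehat{\nu_1}^S(t,U)-\widehat{\nu_2}^S(t,U)|^2_{\mathbb S^1}\,dt\,d\sigma(U).
\end{aligned}\tag{2}
$$

**Remark 3.2** (The poles are negligible). For fixed $x\in\mathbb S^{d-1}$, we have $a^Tx\ne0$ almost surely, and hence $U^Tx\ne0$ almost surely. By Fubini's theorem, any given $\nu$ assigns no mass to the poles of $\sigma$-almost every $U$. Thus (2) does not depend on how the poles are treated. In particular, spreading their mass around the circle, as Liu et al. do, gives the same value.

**Theorem 3.3** (Metric property). *For every $d\ge2$, $LSSOT_2$ is a metric on $\mathcal P(\mathbb S^{d-1})$.*

This contains both assertions of Liu et al. (2024, Theorem 3.3). The complete proof is in Appendices A and B. As in their work, the triangle inequality comes from Minkowski's inequality, and the main task is to show that the slices determine the measure.

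The **key step** concerns the conjugate phase, defined by $\varphi(w):=\overline w/|w|$ for $w\in\mathbb C\setminus\{0\}$ and $\varphi(0):=0$. For every monomial $q$ of degree $n\ge1$ in $d$ variables and every $x\in\mathbb S^{d-1}$,
$$
\boxed{\ \mathbb E\big[q(\zeta)\,\varphi(\zeta^Tx)^n\big]=c_n\,q(x),\qquad c_n:=\mathbb E|\zeta_1|^n\in(0,\infty).\ }\tag{3}
$$
The phase of $\zeta^Tx$ depends on $x$ only through $P^U(x)$. Integrating (3) against $\nu$ therefore expresses $\int q\,d\nu$ in terms of the slices of $\nu$.

## 4 Limitations and Future Work

The theorem concerns the exact integral (2), and not its approximation by finitely many slices. We also do not estimate the spherical Wasserstein distance in terms of LSSOT. Combining (3) with quantitative polynomial approximation is a possible route to such a bound. Finally, the proof in Appendix D of Kaetsu et al. (2026) was not available to us, so we can neither compare the two arguments step by step nor exclude an overlap.

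## 5 Conclusion

The Gaussian vectors used to sample great circles also provide weights that recover moments from the slices. This proves that LSSOT is a metric, by one argument for all dimensions and all probability measures. It requires no injectivity theorem from integral geometry, no spherical harmonics, and no Fourier uniqueness or Cramér–Wold theorem.

## References

- C. Bonet, P. Berg, N. Courty, F. Septier, L. Drumetz, and M.-T. Pham. Spherical Sliced-Wasserstein. *ICLR*, 2023. arXiv:2206.08780.
- R. Díaz Martín, I. Medri, Y. Bai, X. Liu, K. Yan, G. K. Rohde, and S. Kolouri. LCOT: Linear circular optimal transport. arXiv:2310.06002, 2023.
- H. Groemer. On a spherical integral transformation and sections of star bodies. *Monatshefte für Mathematik* 126, 1998.
- L. Jacques and T. Feuillen. The importance of phase in complex compressive sensing. arXiv:2001.02529, 2020.
- K. Kaetsu, N. Isobe, and M. Imaizumi. Circularly sliced transport couplings for Riemannian flow matching. arXiv:2612.01362, 2026.
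- X. Liu, Y. Bai, R. Díaz Martín, K. Shi, A. Shahbazi, B. A. Landman, C. Chang, and S. Kolouri. Linear spherical sliced optimal transport: A fast metric for comparing spherical data. arXiv:2411.06055, November 2024.
- Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59, 2013.
- M. Quellmalz, R. Beinert, and G. Steidl. Sliced optimal transport on the sphere. arXiv:2304.09092, 2023.

## Appendix A. Recovering Moments from Slices in $\mathbb S^{d-1}$

Throughout this appendix, $\zeta$ and $U$ are as in (1), and $q$ is a monomial of degree $n\ge1$.

**Lemma A.1.** *Identity (3) holds for every $x\in\mathbb S^{d-1}$.*

*Proof.* Write $\zeta=wx+\xi$ with $w:=\zeta^Tx$. Since $x$ is a real unit vector, $\xi$ is orthogonal to $x$ in $\mathbb C^d$, and $w$ has the same law as $\zeta_1$. Consider
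$$
g(\lambda):=\mathbb E\big[q(wx+\lambda\xi)\,\varphi(w)^n\big],\qquad\lambda\in\mathbb C.
$$
Gaussian moments are finite, so expanding $q$ shows that $g$ is a polynomial in $\lambda$.

When $|\lambda|=1$, the map $wx+\xi\mapsto wx+\lambda\xi$ is unitary and leaves $w$ unchanged. It preserves the law of $\zeta$, whose density is proportional to $e^{-\|\zeta\|^2/2}$. Hence $g(\lambda)=g(1)$ on the unit circle, and the polynomial $g$ is constant. Therefore
$$
\mathbb E\big[q(\zeta)\varphi(w)^n\big]=g(1)=g(0)=q(x)\,\mathbb E\big[w^n\varphi(w)^n\big]=q(x)\,\mathbb E|w|^n=c_n\,q(x).\qquad\square
$$

**Proposition A.2** (Moment formula). *For every $\nu\in\mathcal P(\mathbb S^{d-1})$,*
$$
\int_{\mathbb S^{d-1}}q\,d\nu=\frac1{c_n}\,\mathbb E\left[q(\zeta)\int_{\mathbb S^1}\varphi(\zeta^TUz)^n\,d(P^U_\#\nu)(z)\right],\tag{4}
$$
*where $z\in\mathbb S^1$ is read as a unit vector in $\mathbb R^2$.*

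*Proof.* Fix $x\in\mathbb S^{d-1}$. The vectors $a$ and $b$ lie in the column space of $U$, so
$$
\zeta^Tx=\zeta^TUU^Tx=\|U^Tx\|\;\zeta^TUP^U(x).
$$
The factor $\|U^Tx\|$ is almost surely positive by Remark 3.2, and $\varphi$ is unchanged by positive factors. Thus (3) reads
$$
c_n\,q(x)=\mathbb E\big[q(\zeta)\,\varphi(\zeta^TUP^U(x))^n\big].
$$
Integrate against $\nu$. The integrand is bounded in modulus by the integrable variable $|q(\zeta)|$, so Fubini's theorem gives (4). $\square$

**Corollary A.3.** *If $\nu_1,\nu_2\in\mathcal P(\mathbb S^{d-1})$ satisfy $P^U_\#\nu_1=P^U_\#\nu_2$ for $\sigma$-almost every $U$, then $\nu_1=\nu_2$.*

*Proof.* The frame $U$ in (4) has law $\sigma$, so the two measures give the same integral to every nonconstant monomial. They also have the same total mass. By the Weierstrass approximation theorem, polynomials are uniformly dense in $C(\mathbb S^{d-1})$. The measures thus agree on all continuous functions, and so are equal. $\square$

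**Remark A.4** (Comparison with Liu et al.). Liu et al. (2024) identify the density of $P^U_\#(f\,dx)$ with the unweighted integral of $f$ over a fiber of $P^U$, and then apply Groemer's theorem. That density in fact carries a Jacobian weight. On $\mathbb S^2$, with azimuth $\alpha$ and zenith angle $\beta$ relative to the slice, it is $\int_0^\pi f(\alpha,\beta)\sin\beta\,d\beta$. Quellmalz et al. (2023, Remark 4.1) discuss the distinction between the weighted and unweighted transforms. Formula (4) uses the pushforward measures themselves, so this issue does not arise.

## Appendix B. Metric Property of LSSOT

The first lemma is the invertibility of the LCOT embedding (Díaz Martín et al., 2023). We include the standard quantile argument.

**Lemma B.1.** *For every $\rho\in\mathcal P(\mathbb S^1)$, the map $T_\rho\bmod1$ pushes Lebesgue measure on $[0,1)$ forward to $\rho$.*

*Proof.* Since $F_\rho$ is nondecreasing and left-continuous,
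$$
F_\rho^{-1}(s)<y\iff s<F_\rho(y).\tag{5}
$$
Hence $F_\rho^{-1}$ maps $[0,1)$ into itself, and for $y\in[0,1]$ the preimage of $[0,y)$ has length $F_\rho(y)=\rho([0,y))$. So $F_\rho^{-1}$ pushes Lebesgue measure on $[0,1)$ forward to $\rho$. The function $F_\rho^{-1}\bmod1$ is $1$-periodic, so shifting its argument does not change this pushforward. $\square$

**Proposition B.2.** *$LSSOT_2$ is well defined and is a pseudo-metric on $\mathcal P(\mathbb S^{d-1})$.*

*Proof.* For fixed $y$, both $F_{P^U_\#\nu}(y)$ and $m(P^U_\#\nu)$ are $\nu$-integrals of bounded Borel functions of $(U,x)$, so they are Borel in $U$. By (5), the set
$$
\{(t,U):\widehat\nu^S(t,U)<y\}=\{(t,U):t-m(P^U_\#\nu)+\tfrac12<F_{P^U_\#\nu}(y)\}
$$
is Borel. The integrand in (2) is therefore measurable, and it is bounded by $1/4$.

By (2), $LSSOT_2(\nu_1,\nu_2)$ is the $L^2(dt\otimes\sigma)$ norm of $|\widehat{\nu_1}^S-\widehat{\nu_2}^S|_{\mathbb S^1}$. It is nonnegative, symmetric, and zero when $\nu_1=\nu_2$. The triangle inequality follows from the pointwise bound
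$$
|\widehat{\nu_1}^S-\widehat{\nu_3}^S|_{\mathbb S^1}\le|\widehat{\nu_1}^S-\widehat{\nu_2}^S|_{\mathbb S^1}+|\widehat{\nu_2}^S-\widehat{\nu_3}^S|_{\mathbb S^1}
$$
and Minkowski's inequality. $\square$

**Proof of Theorem 3.3.** Suppose that $LSSOT_2(\nu_1,\nu_2)=0$. By (2), for $\sigma$-almost every $U$, the maps $T_{P^U_\#\nu_1}$ and $T_{P^U_\#\nu_2}$ agree modulo $1$ almost everywhere on $[0,1)$. For these $U$, Lemma B.1 gives $P^U_\#\nu_1=P^U_\#\nu_2$. Corollary A.3 then gives $\nu_1=\nu_2$. Proposition B.2 supplies the remaining axioms. $\square$

The same argument recovers the theorem on SSW due to Quellmalz et al. (2023) for $d=3$ and to Kaetsu et al. (2026) for $d\ge3$. Let $W_p$ be the $p$-Wasserstein distance on $\mathcal P(\mathbb S^1)$. We use the standard fact that it is a metric inducing weak convergence.

**Theorem B.3.** *For $d\ge2$ and $1\le p<\infty$,*
$$
SSW_p(\nu_1,\nu_2):=\left(\int_{V_2(\mathbb R^d)}W_p(P^U_\#\nu_1,P^U_\#\nu_2)^p\,d\sigma(U)\right)^{1/p}
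$$
*is a metric on $\mathcal P(\mathbb S^{d-1})$.*

*Proof.* For each continuous $f$, the function $U\mapsto\int f\circ P^U\,d\nu$ is Borel. Hence $U\mapsto P^U_\#\nu$ is Borel for the weak topology, and the bounded integrand above is measurable. The pseudo-metric axioms follow from those of $W_p$ and Minkowski's inequality. If $SSW_p(\nu_1,\nu_2)=0$, then the slices agree for $\sigma$-almost every $U$, and Corollary A.3 gives $\nu_1=\nu_2$. $\square$
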